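\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setenumerate{label=(\roman*),itemsep=1pt,topsep=3pt}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Var}[1]{\operatorname{Var}\left[#1\right]}
\newcommand{\pot}{\bar{\phi}}
\newcommand{\X}[1]{\mathbf{X}^{(#1)}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}

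\title{Noisy Averaging in One Window:\\
A Short Proof of Convergence to the Running Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noisy averaging protocol, $n$ agents hold real values. In each step a
random pair exchanges and averages them, and every message is perturbed by an
independent sample from a fixed zero-mean distribution of variance $\sigma^2$.
Let $\pot(t)$ be the sum of squared distances to the running average.
Mallmann-Trenn, Maus and Pajak (ICALP 2019) showed, under a tail condition on
the noise, that for fixed $\delta$ and large $n$ this potential falls to
$O(\sigma^2 n\ln(1/\delta))$ within $O(n\ln(\pot(0)/(\delta\sigma^2n)))$ steps
with probability $1-\delta$. They also gave lower bounds on the level and on the
time. We prove all three statements in under two pages, assuming only finite
variance. The proof splits the vector of values at a single point in time and
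uses Markov's inequality, one variance computation and the law of large numbers.
For noise with a finite fourth moment, a separate short argument removes the
factor $\ln(1/\delta)$ from the bound on the potential.
\end{abstract}

\section{Introduction}

A population of $n$ agents, each storing one real number, tries to agree on the
average of these numbers. In every step a random pair meets, and each of the two
replaces its number by the mean of that number and the one it hears from its
partner. The channel is noisy: a transmitted value $v$ arrives as $v+N$, where
$N$ is a fresh sample from a zero-mean distribution $\aleph$ of variance
$\sigma^2$. Exact agreement cannot be maintained, so one asks how quickly and how
closely the agents gather around their current average.

Write $X_i^{(t)}$ for the value of agent $i$ after $t$ steps and
$\varnothing^{(t)}$ for the \emph{running average} of these values. Disagreement
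is measured by the potential
$\pot(t)=\sum_i(X_i^{(t)}-\varnothing^{(t)})^2$. The main theorem of
Mallmann-Trenn, Maus and Pajak \cite[Theorem~1.1]{MMP} bounds the level to which
$\pot(t)$ falls and the time this takes, from above and from below. Our
contributions, all for the sequential real-valued protocol, are the following.
\begin{enumerate}
\item We give a short, self-contained proof of all three parts of that theorem.
The proof replaces the original tail condition on $\aleph$ by finite variance and
gives explicit constants. (Theorem~\ref{thm:main})
\item For noise with a finite fourth moment and large $n$, we remove the
logarithmic factor from the bound on the potential and show that the potential
settles at $(\frac12+o(1))\sigma^2n$. This is a supplement and is not used for
(i). (Theorem~\ref{thm:sharp})
\end{enumerate}

\subsection{Motivation and Related Work}

The protocol models sensors, insects and small robots, which have little memory
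and communicate unreliably; \cite{MMP} surveys these applications. We discuss, by
area, the work that bears on our proof.

\paragraph{Noisy population protocols.}
The closest work is \cite{MMP}, which contains the only earlier proof of the
theorem that we know. Our starting point is taken from there: one step changes
the potential by a loss from averaging, a squared noise term and a martingale
difference. We rederive this in Lemma~\ref{lem:step} and depart from \cite{MMP}
afterwards. G\k{a}sieniec, Kuszner, Spirakis and Stachowiak \cite{GKSS} study a
different protocol, whose step sizes decrease over time, and prove almost sure
convergence for a fixed population and finite-variance noise.

\paragraph{Gossip and average consensus.}
Without noise, the geometric decay of the expected potential is classical
\cite{BGPS,AL,CDSZ}. With additive noise, the limit of the expected potential was
computed by Xiao, Boyd and Kim \cite{XBK} for a fixed update matrix and by
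Vizuete, Frasca and Panteley \cite{VFP} for random symmetric ones. Our formula
\eqref{eq:mean} for the mean is a calculation of this standard kind.

\paragraph{Dynamic load balancing.}
Separating the contribution of the initial state from that of later inputs is the
usual way to solve a linear recursion. It appears in \cite{VFP}, and Berenbrink,
Hintze, Hosseinpour, Kaaser and Rau \cite{BHHKR} use it to bound the discrepancy
of averaging with load arrivals. Proposition~\ref{prop:split} is the same device,
applied at a time chosen according to the failure probability.

\subsection{Formal Results}

The initial values are arbitrary and may depend on $n$; the distribution $\aleph$
does not depend on $n$. Let $\phi_0=\pot(0)$. Times are nonnegative integers, and
$\ln 0=-\infty$.

\begin{theorem}[Convergence to the Running Average]\label{thm:main}
Let $\aleph$ have mean zero and variance $0<\sigma^2<\infty$. For every
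$\delta\in(0,1)$ there is $n_0=n_0(\delta,\aleph)$ such that the following hold
for all $n\ge n_0$ and all initial values.
\begin{enumerate}
\item For each $t\ge n\ln\bigl(\frac{\phi_0}{\delta\sigma^2n}\bigr)$, with
probability at least $1-\delta$ we have $\pot(t)\le 10\,\sigma^2n\ln(e/\delta)$.
\item For each $t\ge n$, with probability at least $1/20$ we have
$\pot(t)\ge\sigma^2n/16$.
\item Let $R=\phi_0/(\sigma^2n)$. For each $t\le\frac n4\ln R$ we have
$\E{\pot(t)}\ge\sigma^2n\sqrt R$, also when the noise is switched off. In
particular, if $R\to\infty$ and $t=o(n\ln R)$, then
$\E{\pot(t)}=\omega(\sigma^2n)$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~1.1]{MMP}, where likewise $\delta$ is fixed and $n$
is large in terms of $\delta$. The noise there has exponential tails or, more
generally, is \emph{smooth}, a condition that implies
$\Pr{|N|>x}=O(x^{-40})$. Either way its fourth moment, and hence its variance, is
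finite.

We have made two conventions of the original statement explicit. The bound in (i)
is $O(\sigma^2n\ln(1/\delta))$ for $\delta$ bounded away from $1$; as
$\delta\to1$ the coefficient of $\sigma^2n$ cannot tend to zero, by
Theorem~\ref{thm:sharp}(ii) below. The asymptotic claim in (iii) presupposes
$R\to\infty$, as the case $t=0$ shows.

\paragraph{The Influence of a Fourth Moment.}
For all the noise distributions considered in \cite{MMP} one can say more. We
prove the following in Appendix~\ref{app:sharp}.

\begin{theorem}[The Limiting Level]\label{thm:sharp}
Let $\aleph$ have mean zero, variance $\sigma^2>0$ and a finite fourth moment.
\begin{enumerate}
\item Theorem~\ref{thm:main}(i) holds with the bound $\pot(t)\le7\sigma^2n$, for
a suitable $n_0(\delta,\aleph)$.
\item If $n\to\infty$ and
$\frac tn-\ln\bigl(1+\frac{\phi_0}{\sigma^2n}\bigr)\to\infty$, then
$\pot(t)/(\sigma^2n)\to\frac12$ in probability.
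\end{enumerate}
\end{theorem}

\subsection{Technical Contributions}

The mean of the potential is easy to compute, and Markov's inequality turns it
into the bound $O(\sigma^2n/\delta)$. The work lies in replacing $1/\delta$ by
its logarithm. In \cite{MMP} the three contributions to the potential are summed
over an interval, and each sum is controlled by a Bernstein-type martingale
inequality. This requires truncating the noise and comparing with a process whose
potential is capped. The resulting error grows with the potential at the start of
the interval, so the argument is iterated over two regimes, each with its own
sequence of shrinking phases. Part (ii) has a separate combinatorial proof.

We split the \emph{vector of values} instead of the potential, and we do so once.
Look at the window of the last $T\approx n\ln(e/\delta)$ steps. The current state
is the sum of an old part, inherited from before the window, and a new part,
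created by the noise inside it. The old part evolves without noise. Its expected
potential shrinks by a factor $\delta$ during the window, which pays for Markov's
inequality. For the new part we need no rate of contraction, because the squares
of all noise terms in the window add up to only $O(\sigma^2T)$, and this is the
bound we are after. The new part starts from zero, so its fluctuations do not
depend on $\phi_0$ and there is nothing to iterate.

The estimate for the new part (Lemma~\ref{lem:overshoot}) also gives the lower
bound (ii): it shows that the mean of the potential is not carried by rare, large
values.

\section{Model}

There are $n\ge4$ agents with a deterministic initial vector
$\X0\in\mathbb R^n$. The standard basis vectors are $\ee_1,\dots,\ee_n$.

\begin{definition}[Averaging Dynamic]
A \emph{step} consists of two uniformly random agents $i,j$ and two samples
$N_1,N_2$ from $\aleph$, all four independent. Let $A$ be the linear map that
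replaces coordinates $i$ and $j$ by their mean, and let
$\bxi=(N_1\ee_i+N_2\ee_j)/2$. With independent steps
$(A_1,\bxi_1),(A_2,\bxi_2),\dots$, the values evolve by
\[
\X t=A_t\X{t-1}+\bxi_t .
\]
\end{definition}

As in \cite{MMP}, the pair is drawn with replacement. When $i=j$ one may keep
both noise terms in $\bxi$, only the first, or neither. Our proofs cover each of
these conventions, and we call the terms that are kept \emph{present}.

\begin{definition}[Potential]
For $\x,\y\in\mathbb R^n$ let $\varnothing(\x)=\frac1n\sum_kx_k$ and
\[
\langle\x,\y\rangle=\sum_k\bigl(x_k-\varnothing(\x)\bigr)
\bigl(y_k-\varnothing(\y)\bigr)=\sum_k\bigl(x_k-\varnothing(\x)\bigr)y_k,
\qquad \pot(\x)=\langle\x,\x\rangle .
\]
We abbreviate $\pot(t)=\pot(\X t)$.
\end{definition}

Thus $\sqrt{\pot}$ is a seminorm, $\pot(\x)\le\|\x\|_2^2$, and
$\pot(\x+\y)\le2\pot(\x)+2\pot(\y)$.

\paragraph{Notation.}
We write $a^+=\max\{a,0\}$ and $q=1-1/n$, so that $1/4\le q^n\le1/e$. Let
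$Q=(N_1^2+N_2^2)/2$, and let $Q_t$ be its value in step $t$. The $Q_t$ are
i.i.d.\ with mean $\sigma^2$. By the law of large numbers (Fact~\ref{fact:lln}),
\begin{equation}\label{eq:eps}
\eps_n:=\frac1{\sqrt n}+\sup_{T\ge n}\,
\E{\left|\frac{Q_1+\dots+Q_T}{\sigma^2T}-1\right|}\longrightarrow0
\qquad(n\to\infty).
\end{equation}
The sequence $(\eps_n)$ depends only on $\aleph$.

\section{The Sequential Setting: Convergence in One Window}\label{sec:proof}

This section contains the whole proof of Theorem~\ref{thm:main}. We begin with a
single step.

\begin{lemma}[One Step]\label{lem:step}
Fix $\x\in\mathbb R^n$, let $(A,\bxi)$ be a step, and put
$M=2\langle A\x,\bxi\rangle$, so that
\[
\pot(A\x+\bxi)=\pot(A\x)+\pot(\bxi)+M .
\]
\begin{enumerate}
\item $\pot(A\x)\le\pot(\x)$ and $\E{\pot(A\x)}=q\,\pot(\x)$.
\item $\pot(\bxi)\le Q$, and $\nu:=\E{\pot(\bxi)}$ satisfies
$\sigma^2/4\le q^2\sigma^2/2\le\nu\le q\sigma^2/2$.
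\item $\E M=0$ and $\E{M^2}\le\sigma^2\pot(\x)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding a constant to all entries of $\x$ changes none of these quantities, so
assume $\varnothing(\x)=0$. Then $x_i$ and $x_j$ are independent with mean zero
and variance $\pot(\x)/n$, and hence $\E{(x_i\pm x_j)^2}=2\pot(\x)/n$.

(i) The map $A$ preserves the average, so $\pot(A\x)=\pot(\x)-(x_i-x_j)^2/2$.

(ii) We have $\pot(\bxi)\le\|\bxi\|_2^2\le(|N_1|+|N_2|)^2/4\le Q$. Given $(i,j)$,
each present noise term contributes $q\sigma^2/4$ to the mean of $\pot(\bxi)$,
because $\pot(\ee_k)=q$ and $\E{N_1N_2}=0$. Both terms are present when $i\ne j$,
which has probability $q\ge3/4$.

(iii) We have $M=N^*(x_i+x_j)/2$, where $N^*$ is the sum of those $N_1,N_2$ that
are present. Given $(i,j)$, this sum has mean zero and variance at most
$2\sigma^2$.
\end{proof}

Each step is independent of the past, so
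$\E{\pot(t)}=q\,\E{\pot(t-1)}+\nu$, and therefore
\begin{equation}\label{eq:mean}
\E{\pot(t)}=q^t\phi_0+(1-q^t)\,n\nu .
\end{equation}
Next we show that the potential hardly exceeds its initial value plus $\sigma^2$
per step.

\begin{lemma}[Small Overshoot]\label{lem:overshoot}
Let $T\ge n$ and $B=\phi_0+\sigma^2T$. For every $t\le T$,
\[
\E{(\pot(t)-B)^+}\le\eps_nB .
\]
\end{lemma}

\begin{proof}
Let $M_s=2\langle A_s\X{s-1},\bxi_s\rangle$. Lemma~\ref{lem:step} gives
$\pot(s)\le\pot(s-1)+Q_s+M_s$. Hence $\E{\pot(s)}\le B$ for all $s\le T$ and,
since $Q_s\ge0$,
\[
\pot(t)-B\le\sum_{s=1}^{T}(Q_s-\sigma^2)+\sum_{s=1}^{t}M_s .
\]
By \eqref{eq:eps}, the first sum has expected absolute value at most
$(\eps_n-n^{-1/2})B$. By Lemma~\ref{lem:step}(iii), the $M_s$ are
square-integrable martingale differences, so
\[
\E{\Bigl(\sum_{s=1}^tM_s\Bigr)^2}=\sum_{s=1}^t\E{M_s^2}
\le\frac{T\sigma^2B}{n}\le\frac{B^2}{n}.
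\]
Thus the second sum has expected absolute value at most $n^{-1/2}B$.
\end{proof}

The last ingredient separates the recent noise from everything older.

\begin{proposition}[Decomposition of the State]\label{prop:split}
For all $t,T\ge0$ we can write $\X t=\bU+\bV$, where $\bV$ is distributed as the
state after $w=\min\{t,T\}$ steps from the zero vector, and
\[
\E{\pot(\bU)}\le e^{-t/n}\phi_0+e^{-T/n}\sigma^2n/2 .
\]
\end{proposition}

\begin{proof}
Let $s=t-w$ and $\bU=A_t\cdots A_{s+1}\X s$. By linearity, $\bV=\X t-\bU$ is the
result of applying steps $s+1,\dots,t$ to the zero vector. These steps are
independent of $\X s$. So Lemma~\ref{lem:step}(i), applied $w$ times, and
\eqref{eq:mean} give
\[
\E{\pot(\bU)}=q^w\,\E{\pot(s)}=q^t\phi_0+q^w(1-q^s)\,n\nu .
\]
If $s=0$, the last term vanishes. Otherwise $w=T$, and that term is at most
$e^{-T/n}\sigma^2n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
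Choose $n_0\ge4$ such that $\eps_n\le\min\{\delta/2,\,1/80\}$ for all $n\ge n_0$.

\emph{Proof of (i).} Apply Proposition~\ref{prop:split} with
$T=\lceil n\ln(e/\delta)\rceil\ge n$. The assumption on $t$ gives
$\E{\pot(\bU)}\le(1+\frac1{2e})\delta\sigma^2n\le\frac54\delta\sigma^2n$.
Lemma~\ref{lem:overshoot}, for the process started from zero, gives
$\E{(\pot(\bV)-\sigma^2T)^+}\le\eps_n\sigma^2T$. By Markov's inequality,
\begin{equation}\label{eq:two}
\Pr{\pot(\bU)>\tfrac52\sigma^2n}\le\frac\delta2
\qquad\text{and}\qquad
\Pr{\pot(\bV)>2\sigma^2T}\le\eps_n\le\frac\delta2 .
\end{equation}
So with probability at least $1-\delta$,
\[
\pot(t)\le2\pot(\bU)+2\pot(\bV)\le5\sigma^2n+4\sigma^2T
\le10\,\sigma^2n\ln(e/\delta).
\]

\emph{Proof of (ii).} By conditioning on $\X{t-n}$, it suffices to treat $t=n$
with an arbitrary initial vector. Let $B=\phi_0+\sigma^2n$. By \eqref{eq:mean},
$\E{\pot(n)}\ge\phi_0/4+\sigma^2n/8\ge B/8$. We always have
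\[
\pot(n)\le\frac B{16}+B\cdot\mathbf 1_{\{\pot(n)\ge B/16\}}+(\pot(n)-B)^+ .
\]
Taking expectations and using Lemma~\ref{lem:overshoot} with $T=n$ gives
$\Pr{\pot(n)\ge B/16}\ge\frac18-\frac1{16}-\eps_n\ge\frac1{20}$. Since
$B\ge\sigma^2n$, the claim follows.

\emph{Proof of (iii).} Equation \eqref{eq:mean} also holds without noise, with
$\nu=0$. In both cases, for $t\le\frac n4\ln R$,
\[
\E{\pot(t)}\ge q^t\phi_0\ge e^{-2t/n}R\,\sigma^2n\ge\sigma^2n\sqrt R .\qedhere
\]
\end{proof}

\section{Conclusion and Open Problems}

One window of about $n\ln(e/\delta)$ steps is enough to analyze the sequential
protocol under finite-variance noise. The threshold $n_0$ is explicit when
$\kappa=\E{N^4}/\sigma^4$ is finite: then $\Var Q=(\kappa-1)\sigma^4/2$, so
$\eps_n\le\sqrt{(\kappa+1)/n}$ and $n_0=O(\kappa/\delta^2)$ suffices in
Theorem~\ref{thm:main}. We have not optimized this dependence, nor have we
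treated the synchronous and rounded variants in \cite{MMP}. That paper also asks
for exponential tails of a single agent's deviation and for an analysis of values
confined to an interval. Our argument answers neither question: it controls only
a sum over all agents, and cutoffs destroy the linearity used in
Proposition~\ref{prop:split}.

\appendix

\section{Auxiliary Claims}

For completeness we recall the textbook fact behind \eqref{eq:eps}.

\begin{fact}[Law of Large Numbers in $L^1$]\label{fact:lln}
If $Q_1,Q_2,\dots$ are i.i.d.\ and nonnegative with finite mean $\mu$, then
$\E{\bigl|\frac1T\sum_{s=1}^TQ_s-\mu\bigr|}\to0$ as $T\to\infty$.
\end{fact}

\begin{proof}
Write $Q_s=\min\{Q_s,K\}+(Q_s-K)^+$. Bounding the first parts through their
variance and the second through their mean shows that the expectation is at most
$K/\sqrt T+2\,\E{(Q_1-K)^+}$. Take $K=T^{1/4}$.
\end{proof}

\section{The Influence of a Fourth Moment}\label{app:sharp}

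Here we prove Theorem~\ref{thm:sharp}; Section~\ref{sec:proof} does not depend on
this appendix. We keep Proposition~\ref{prop:split} and estimate $\bV$ more
precisely by composing the steps in reverse order, a standard idea for iterated
random maps \cite{DF}.

\begin{lemma}[Reversed Steps]\label{lem:reverse}
Suppose $\E{N^4}<\infty$ and $\X0=\mathbf 0$. For every $w\ge0$, the potential
$\pot(w)$ is distributed as $H-D$ for random variables $H$ and $D\ge0$ with
\[
\E H=n\nu,\qquad \Var H\le7w\,\E{N^4},\qquad \E D=q^wn\nu .
\]
\end{lemma}

\begin{proof}
Put $W_0=I$ and
\[
W_k=A_1\cdots A_k,\qquad
\bS_k=\sum_{r=1}^kW_{r-1}\bxi_r,\qquad
F_k=\sum_{\ell=1}^n\pot(W_k\ee_\ell).
\]
Reversing the order of the first $w$ steps turns
$\X w=\sum_{r=1}^wA_w\cdots A_{r+1}\bxi_r$ into $\bS_w$, so the two have the same
distribution. The matrix $\E{\bxi\bxi^{\top}}$ is diagonal, and by symmetry it
equals $\frac cnI$ for some $c$. Then $\nu=qc$, so $c\le\sigma^2/2$. We claim
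that $H_k=\pot(\bS_k)+cF_k$ is a martingale.

Condition on the first $k-1$ steps, write $W=W_{k-1}$, and let $(i,j)$ be the
pair of step $k$. Multiplying $W$ on the right by $A_k$ replaces columns $i$ and
$j$ by their mean. By the parallelogram law,
$L:=F_{k-1}-F_k=\frac12\pot(W\ee_i-W\ee_j)$, and we have
\begin{equation}\label{eq:incr}
H_k-H_{k-1}=\pot(W\bxi_k)-cL+2\langle\bS_{k-1},W\bxi_k\rangle .
\end{equation}
The columns of $W$ add up to the all-ones vector, so
$\langle W\ee_i,W\ee_j\rangle$ has conditional mean zero and $L$ has conditional
mean $F_{k-1}/n$. The three terms in \eqref{eq:incr} thus have conditional means
$cF_{k-1}/n$, $-cF_{k-1}/n$ and $0$, which proves the claim. In particular,
\[
\E{\pot(\bS_k)}\le\E{H_k}=H_0=c(n-1)=n\nu
\qquad\text{and}\qquad \E{cF_k}=q^kn\nu .
\]

By Lemma~\ref{lem:step}, $0\le\pot(W\bxi_k)\le Q_k$ and $0\le L\le1$. So the
first two terms in \eqref{eq:incr} have second moments at most $\E{N^4}$ and
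$\sigma^4/4$. Let $\y$ be $\bS_{k-1}$ with its average subtracted from each
entry. Since $W^\top$ is a product of orthogonal projections, the third term has
second moment
\[
\frac{4c}n\,\E{\|W^\top\y\|_2^2}\le\frac{4c}n\,\E{\pot(\bS_{k-1})}
\le4c\nu\le\sigma^4 .
\]
As $\sigma^4\le\E{N^4}$, each increment of the martingale has second moment at
most $3(1+\frac14+1)\E{N^4}\le7\,\E{N^4}$. Take $H=H_w$ and $D=cF_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Proof of (i).} Take $T$, $\bU$ and $\bV$ as in the proof of
Theorem~\ref{thm:main}(i). Since $n\nu\le\sigma^2n/2$ and $D\ge0$,
Lemma~\ref{lem:reverse} and Chebyshev's inequality give
\[
\Pr{\pot(\bV)>\sigma^2n}\le\frac{28\,T\,\E{N^4}}{\sigma^4n^2},
\]
which is at most $\delta/2$ for large $n$. Together with the first bound in
\eqref{eq:two}, this gives $\pot(t)\le5\sigma^2n+2\sigma^2n$ with probability at
least $1-\delta$.

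\emph{Proof of (ii).} Apply Proposition~\ref{prop:split} with
$T=\lceil n\ln n\rceil$. The assumption on $t$ gives $\E{\pot(\bU)}=o(n)$ and
$w/n\to\infty$. In Lemma~\ref{lem:reverse} we then have $\E D=o(n)$ and
$\Var H=o(n^2)$, while $\nu\to\sigma^2/2$ by Lemma~\ref{lem:step}(ii). Hence
$\pot(\bU)/n\to0$ and $\pot(\bV)/n\to\sigma^2/2$ in probability. The claim
follows from the triangle inequality
$\bigl|\pot(t)^{1/2}-\pot(\bV)^{1/2}\bigr|\le\pot(\bU)^{1/2}$.
\end{proof}

\end{document}
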